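# Reconstruction of Ancestral Sequences Using Likelihood Takes Time $2^{\Theta(n^2)}$ under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Ancestral maximum likelihood (AML) asks for the ancestral sequences and edge lengths that jointly best explain $n$ observed sequences of length $m$. The tree is either given (Small AML) or must be found (Big AML). Elias and Tuller solved both variants in time polynomial in $m$ and doubly exponential in $n$, and suggested that this could be improved. We determine by how much.

In the two-state symmetric and Jukes-Cantor models, both variants can be solved in time $2^{O(n^2)}m^{O(1)}$. Our main result is that, under the Exponential Time Hypothesis (ETH), neither can be solved in time $2^{o(n^2)}m^{o(n)}$, even with additive error 1 in the log-likelihood. For Small AML this holds on every polynomial-time constructible family with one tree for each even $n$, such as stars, caterpillars or balanced trees.

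In the two-state model we prove two further results without complexity assumptions. The ancestral likelihood can have $2^{\Omega(n^2)}$ strict local maxima, and ordinary maximum likelihood can be solved to additive error 1 in time $2^{O(n\log n)}m^{O(1)}$. Thus, under ETH and at this accuracy, maximizing over the ancestors is harder than summing over them.

## 1 Introduction

When the sequences of extinct species are inferred from those of living ones, the edge lengths of the phylogeny are usually unknown as well. Barry and Hartigan (1987) proposed choosing the sequences and the lengths together so as to maximize their joint likelihood. This criterion is called Ancestral Maximum Likelihood (AML). We study its complexity for $n$ taxa whose sequences have length $m$, where $m$ may be much larger than $n$.

If the tree and its edge lengths are given, dynamic programming finds the best ancestors (Pupko *et al.* (2000)). If the tree is unknown (Big AML), the problem is NP-hard (Addario-Berry *et al.* (2004)). The intermediate case, where only the tree is given, is called Small AML. Elias and Tuller (2007) showed that sites with the same split receive the same history in an optimal solution. From this they derived fixed-parameter tractable (FPT) algorithms for both variants, with a factor of order $n\cdot 2^{2^n}$ per tree in the running time. They proposed reducing this factor as future work.

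We show that the factor can be reduced to $2^{O(n^2)}$ and, under the Exponential Time Hypothesis (ETH), no further. Both bounds hold for Small and Big AML, in the two-state symmetric and Jukes-Cantor models. The upper bound is a short application of a standard method for convex combinatorial optimization (Gritzmann and Sturmfels (1993); Onn and Rothblum (2004)). The lower bound is the main result.

A tree has only $O(n)$ edges, so the lower bound must make a typical edge length carry $\Omega(n)$ bits of a hard problem. We reduce $k$-Clique on $N$ vertices, in polynomial time, to AML on only $O(k+\log N)$ taxa. Any sufficiently large tree with an even number of leaves can be prescribed. In the resulting instances every optimal solution is most parsimonious and has no edge of length zero. All the difficulty therefore lies in choosing among most parsimonious reconstructions. As by-products, Small AML is NP-hard, which Elias and Tuller left open, and the two-state ancestral likelihood can have $2^{\Omega(n^2)}$ strict local maxima.

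AML is often regarded as a simpler relative of Maximum Likelihood (ML), which sums over the ancestors. In terms of the number of taxa, the order is reversed. We show that two-state ML can be solved to additive error 1 in time $2^{O(n\log n)}m^{O(1)}$, which under ETH is impossible for AML.

Other work on the complexity of AML has mostly concerned approximation. Alon *et al.* (2010) gave a $16/9$-approximation for Big AML. Hauptmann and Lamp (2008) proved a constant inapproximability bound and gave an exact algorithm for instances of constant size. Foroughmand-Araabi and Goliaei (2026) gave an approximation scheme for ML on a fixed tree, and ruled out a fully polynomial one unless RP = NP. Their survey lists no hardness result for Small AML. We know of no earlier lower bound for either variant of AML that exceeds the $2^{\Theta(n\log n)}$ cost of enumerating all trees.

Technically, the closest work concerns zonotopes. Froese *et al.* (2025) proved that zonotope containment is W[1]-hard in the dimension, and like them we name graph vertices by numbers with distinct pairwise sums. Das *et al.* (2026) and Dewasurendra and Jayawardhana (2026), among others, proved W[1]-hardness of maximizing the Euclidean norm over a zonotope. Those reductions may use vectors with large entries, whereas one site contributes at most one change to an edge. Our Lemma 4.1 is a version of this hardness for vectors with entries $\pm1$, in which all large numbers occur in a linear term. We then realize the whole linear term with $O(\log N)$ additional taxa.

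Section 2 fixes notation, and Section 3 gives the faster algorithm. Section 4 contains the lower bounds. Section 5 treats larger alphabets, Section 6 gives the algorithm for ML, and Section 7 lists open questions.

## 2 Preliminaries

Except in Section 5, sequences are over the alphabet $\{-1,+1\}$ and the model is the two-state symmetric (Cavender-Farris-Neyman) model. Sequences are listed explicitly. Logarithms are natural unless a base is shown.

### Phylogeny

A *tree* $T$ is unrooted, its $n\ge3$ leaves are the taxa, and its internal vertices have degree at least three. Its edge set $E$ has at most $2n-3$ elements. An edge is *pendant* if it meets a leaf, and *internal* otherwise. Distinct edges induce distinct splits of the taxa, and a binary tree is determined by its splits. A *labelling* $\hat\lambda$ assigns a sequence to every vertex and agrees with the input at the leaves. We write $h(e)$ for the Hamming distance across the edge $e$.

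### Likelihood

For mutation probabilities $p\in[0,\frac12]^E$, let
$$L(T,\hat\lambda,p)=\prod_{e\in E}p(e)^{h(e)}(1-p(e))^{m-h(e)}.$$
The best choice is $p(e)=\min(h(e)/m,\frac12)$. The *cost* of a labelling is
$$-\log\max_pL(T,\hat\lambda,p)=\sum_e\varphi(h(e)),$$
where $\varphi(h)=h\log\frac mh+(m-h)\log\frac m{m-h}$ for $h\le m/2$, and $\varphi(h)=m\log2$ otherwise. The function $\varphi$ is concave and nondecreasing. On $(0,m/2)$ its derivative is $\varphi'(h)=\log\frac{m-h}{h}>0$.

- *Small AML* asks for a labelling of minimum cost on a given tree.
- *Big AML* asks for a binary tree and a labelling of minimum cost.

In both cases OPT denotes the minimum cost.

### Change Sets

The *change set* $C_s$ of a site $s$ consists of the edges whose ends differ in that site. For weights $w\in\mathbb R^E$, write $w(C)=\sum_{e\in C}w(e)$. If all $p(e)>0$ and $w(e)=\log\frac{1-p(e)}{p(e)}$, then
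$$-\log L(T,\hat\lambda,p)=\sum_s w(C_s)-m\sum_e\log(1-p(e)).\tag{1}$$
Thus, for fixed $p$, each site independently takes a change set of minimum weight. Bottom-up dynamic programming finds such a set for arbitrary weights. It also follows from (1) that repeating every site $r$ times multiplies OPT by $r$.

### ETH

ETH asserts that, for some $\delta>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{\delta\nu})$. It implies that, for some $\delta_0>0$, 3-Coloring on $\nu$ vertices cannot be solved in time $O(2^{\delta_0\nu})$ (Impagliazzo *et al.* (2001)).

## 3 Edge Weights, Regions, and Fixed-Parameter Tractability

The algorithm of Elias and Tuller lets different splits choose their histories independently. We use the fact that all these choices are governed by one weight vector.

Let $d=|E|$. Remove from $\mathbb R^d$ the hyperplanes $\langle g,w\rangle=0$ for all nonzero $g\in\{-1,0,1\}^d$, and call the remaining components *regions*. There are at most $(3^d+1)^d=2^{O(n^2)}$ regions. Within a region, the order of the subsets of $E$ by weight is strict and constant. A region therefore determines the minimum-weight change set of every site.

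**Lemma 3.1 (Few Candidates).** *For every instance of Small AML, some region determines an optimal labelling.*

*Proof.* Consider the convex hull of the vectors $(h(e))_{e\in E}$ of all labellings. The cost is concave, so it is minimized at a vertex $h^*$. The weights $w$ for which $h^*$ is the unique minimizer of $\langle w,h\rangle$ form a nonempty open set, and this set meets a region. Since $\langle w,h\rangle=\sum_sw(C_s)$, the labelling determined by that region has vector $h^*$. $\square$

**Theorem 3.2.** *Small AML and Big AML can be solved exactly in time $2^{O(n^2)}m^{O(1)}$.*

*Proof.* Insert the hyperplanes one at a time, and use linear programming to test which sides of the new hyperplane each current region meets. This gives a rational point in every region in time $2^{O(n^2)}$. Compute the labelling for each point and keep the best. The likelihoods are rational numbers with polynomially many bits, so they can be compared exactly. For Big AML, repeat this for all $2^{O(n\log n)}$ binary trees. $\square$

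For short sequences it is faster to try all possible values $\min(h(e)/m,\frac12)$ on all edges, which takes time $(nm)^{O(n)}$.

## 4 Lower Bounds

Let $H$ be a graph on $\{0,\dots,N-1\}$, and let $k$ be a power of two with $2\le k\le N$. An *ordered clique* is a $k$-tuple of pairwise adjacent vertices. We first construct a quadratic function whose zeros correspond to the ordered cliques. We then construct sequences whose cost reproduces this function.

### 4.1 Encoding Cliques with Sign Vectors

Let $\chi_1,\dots,\chi_k\in\{\pm1\}^k$ be the rows of Sylvester's Hadamard matrix, so that $\sum_i\chi_i\chi_i^\top=kI$. For each of the $\Lambda=2k^2$ indices $\alpha=(i,j,\pm)$, with $1\le i,j\le k$, put
$$\sigma_{ij\pm}=(\chi_i,\pm\chi_j)\in\{\pm1\}^{2k}.$$
Let $S$ be the matrix with rows $\sigma_\alpha$. The off-diagonal blocks of $S^\top S$ cancel, so $S^\top S=\Lambda I$. Hence $SS^\top/\Lambda$ is the orthogonal projection onto the column space of $S$, which is
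$$V=\{t:\ t_{ij\pm}=y_i\pm y'_j\ \text{ for some }y,y'\in\mathbb R^k\}.$$
Consequently,
$$\Lambda\|t\|^2-\|S^\top t\|^2=\Lambda\operatorname{dist}(t,V)^2\qquad(t\in\mathbb R^\Lambda).\tag{2}$$

Name the vertex $v$ by the number $z_v=2Nv^2+v<2N^3$. Dividing $z_u+z_v$ by $2N$ gives quotient $u^2+v^2$ and remainder $u+v$. The sum therefore determines the multiset $\{u,v\}$. Define sets of allowed values by
$$U_{ii-}=\{0\},\qquad U_{ii+}=\{2z_v:0\le v<N\},$$
$$U_{ij-}=\mathbb Z,\qquad U_{ij+}=\{z_u+z_v: uv\text{ is an edge of }H\}\qquad(i\ne j).$$
For integers $\tau$, let $f_\alpha(\tau)=\Lambda\tau^2$ if $\tau\in U_\alpha$, and $f_\alpha(\tau)=\Lambda\tau^2+1$ otherwise.

Put $R=4N^3$. A *switch* is a pair $g=(\alpha,\tau)$, where $\tau$ is an integer with $-R\le\tau<R$. There are $G=2R\Lambda\le16N^5$ switches. Set $\sigma_g=\sigma_\alpha$ and $b_g=f_\alpha(\tau+1)-f_\alpha(\tau)$. Then
$$|b_g-\Lambda(2\tau+1)|\le1.\tag{3}$$
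In particular, $|b_g|\le G$, and $b_{(\alpha,\tau)}$ is strictly increasing in $\tau$. For $\varepsilon\in\{\pm1\}^G$, define
$$x=\tfrac12\sum_g\varepsilon_g\sigma_g,\qquad Q(\varepsilon)=Q_0+\tfrac12\sum_gb_g\varepsilon_g-\|x\|^2,$$
where $Q_0=\frac12\sum_\alpha(f_\alpha(-R)+f_\alpha(R))$.

**Lemma 4.1 (Cliques as Zeros).** *The values of $Q$ are nonnegative integers, and its zeros are in bijection with the ordered cliques of $H$. At every zero,*
$$\varepsilon_g\,(2\langle\sigma_g,x\rangle-b_g)\ge1\quad\text{for all }g.\tag{4}$$

*Proof.* Let $t_\alpha=\frac12\sum_\tau\varepsilon_{(\alpha,\tau)}$. Then $x=S^\top t$, and exactly $R+t_\alpha$ of the signs $\varepsilon_{(\alpha,\tau)}$ are positive. Since $\sum_\tau b_{(\alpha,\tau)}=f_\alpha(R)-f_\alpha(-R)$,
$$Q(\varepsilon)=\sum_\alpha\Big(f_\alpha(-R)+\sum_{\tau:\ \varepsilon_{(\alpha,\tau)}=1}b_{(\alpha,\tau)}\Big)-\|S^\top t\|^2.$$
This is an integer. As $b_{(\alpha,\tau)}$ increases strictly, the term in parentheses is at least $f_\alpha(t_\alpha)$. Equality holds exactly when the positive signs are those with $\tau<t_\alpha$. By (2),
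$$Q(\varepsilon)\ge\Lambda\operatorname{dist}(t,V)^2+|\{\alpha:t_\alpha\notin U_\alpha\}|\ge0.$$
The zeros of $Q$ thus correspond bijectively to the vectors $t\in V$ with $t_\alpha\in U_\alpha\cap[-R,R]$ for all $\alpha$.

Write such a vector as $t_{ij\pm}=y_i\pm y'_j$. The set $U_{ii-}$ forces $y_i=y'_i$. The set $U_{ii+}$ then forces $y_i=z_{v_i}$ for a vertex $v_i$. For $i\neq j$, the set $U_{ij+}$ forces $v_i$ and $v_j$ to be adjacent. Conversely, every ordered clique gives such a vector, and distinct ordered cliques give distinct vectors.

At a zero we have $t\in V$, so $Sx=SS^\top t=\Lambda t$. By (3), the number $2\langle\sigma_g,x\rangle-b_g$ is within 1 of $\Lambda(2t_\alpha-2\tau-1)$. The latter has sign $\varepsilon_g$ and absolute value at least $\Lambda\ge8$. This proves (4). $\square$

### 4.2 The Sequences

Let $T$ be any tree with an even number of leaves
$$n\ge4k+10\log_2N+14.\tag{5}$$
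Divide the leaves into pairs $\{u_i,u'_i\}$, $1\le i\le n/2$, whose connecting paths are edge-disjoint. To do so, root $T$ at an internal vertex and work upward. Each vertex pairs the leaves passed to it and passes at most one to its parent. Let $e_i$ and $e'_i$ be the pendant edges of $u_i$ and $u'_i$.

The first $2k$ pairs are *variable pairs*. The remaining pairs are *ruler pairs*, and they will encode the numbers $b_g$ in binary. Put $\ell=\lceil\log_2G\rceil+2\le5\log_2N+7$. By (5), there are at least $\ell$ ruler pairs. Give the first $\ell$ of them the values $r_i=1,1,2,4,\dots,2^{\ell-2}$, and give the others $r_i=0$. Every even integer in $[-2^{\ell-1},2^{\ell-1}]$ is a signed sum of these values. We can therefore supplement the coordinates $\sigma_{g,1},\dots,\sigma_{g,2k}$ of $\sigma_g$ with signs $\sigma_{g,i}$, $i>2k$, such that
$$\sum_{i>2k}r_i\sigma_{g,i}=-2b_g.\tag{6}$$

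Let $K=\max(n,2G)$. Then $K\ge1000$ and $r_i\le K$. Put $A=K^4$, $m=K^{40}$, and
$$(A_i,D_i)=\begin{cases}(A,\ 0)&\text{for a variable pair,}\\(4A^2,\ r_iA)&\text{for a ruler pair.}\end{cases}$$
The sequences have three kinds of sites.

1. **Switch sites.** For each switch $g$ there is one site, in which $u_i$ has the symbol $-\sigma_{g,i}$ and $u'_i$ has the symbol $\sigma_{g,i}$.
2. **Anchor sites.** For each edge $e$ there are $a(e)$ sites with $+1$ on one side of $e$ and $-1$ on the other. Internal edges have $a(e)=K^3$. Pendant edges have
$$a(e_i)=A_i+D_i-G/2,\qquad a(e'_i)=A_i-D_i-G/2.$$
3. **Constant sites.** In all remaining sites, every leaf has $+1$.

The number of nonconstant sites is at most $G+nK^3+4nA^2<K^{10}$.

A labelling of $T$ is *canonical* if the constant sites have no changes, each anchor site of $e$ has change set $\{e\}$, and in each switch site $g$ all internal vertices have a common symbol $\varepsilon_g$. Canonical labellings correspond to vectors $\varepsilon\in\{\pm1\}^G$. In site $g$, the edge $e_i$ changes if $\varepsilon_g=\sigma_{g,i}$, and $e'_i$ changes otherwise. Hence internal edges have $h(e)=K^3$, and
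$$h(e_i)=A_i+(D_i+x_i),\qquad h(e'_i)=A_i-(D_i+x_i),\qquad x_i=\tfrac12\sum_g\varepsilon_g\sigma_{g,i}.$$
Here $|x_i|\le K$, and $(x_1,\dots,x_{2k})$ is the vector $x$ of Section 4.1.

Pair $i$ therefore costs $\psi_i(D_i+x_i)$, where $\psi_i(y)=\varphi(A_i+y)+\varphi(A_i-y)$. The next lemma shows that this cost is essentially quadratic in $x_i$ for a variable pair, and linear for a ruler pair.

**Lemma 4.2 (Cost of a Pair).** *For real $|\xi|\le K$, the derivative $\psi'_i(D_i+\xi)$ is within $K^{-7}$ of $-2\xi/A$ for a variable pair, and within $K^{-7}$ of $-r_i/(2A)$ for a ruler pair. In both cases its absolute value is at most $3K^{-3}$.*

*Proof.* Let $y=D_i+\xi$. Then $|y|\le2K^5$, $|y|/A_i\le K^{-3}$, and
$$\psi'_i(y)=-\log\frac{A_i+y}{A_i-y}-\log\frac{m-A_i+y}{m-A_i-y}.$$
For $|z|\le\frac12$ we have $|\log\frac{1+z}{1-z}-2z|\le|z|^3$. Thus
$$\Big|\psi_i'(y)+\frac{2y}{A_i}\Big|\le K^{-9}+\frac{3|y|}{m-A_i}\le2K^{-9}.$$
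For a variable pair, $2y/A_i=2\xi/A$. For a ruler pair, $2y/A_i=r_i/(2A)+\xi/(2A^2)$, and the last term is at most $K^{-7}/2$ in absolute value. The final claim follows from $|\xi|,r_i\le K$. $\square$

Define
$$\Phi_0=\sum_{e\text{ internal}}\varphi(K^3)+\sum_i\psi_i(D_i)-Q_0/A.$$

**Corollary 4.3.** *The cost of the canonical labelling $\varepsilon$ is within $1/(KA)$ of $\Phi_0+Q(\varepsilon)/A$.*

*Proof.* Integrate the estimates of Lemma 4.2 from $0$ to $x_i$ and sum over the pairs. Up to an error of at most $\frac n2\cdot K\cdot K^{-7}\le1/(KA)$, the sum $\sum_i(\psi_i(D_i+x_i)-\psi_i(D_i))$ equals
$$-\frac{\|x\|^2}A-\frac1{2A}\sum_{i>2k}r_ix_i.$$
By (6), $\sum_{i>2k}r_ix_i=-\sum_gb_g\varepsilon_g$. The displayed expression is therefore $(Q(\varepsilon)-Q_0)/A$. $\square$

### 4.3 The AML Solutions are Canonical

We now exclude all other labellings and, for Big AML, all other trees. Put $W=29\log K$. We have $\varphi'(K^{10})=\log(K^{30}-1)\ge W$ and $\varphi(1)\le\log m+1\le\frac32W$. By concavity,
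$$W\le\varphi(h+1)-\varphi(h)\le\tfrac32W\qquad\text{for all integers }0\le h<K^{10}.\tag{7}$$

**Lemma 4.4 (Rigidity).** *Suppose that $w(e)=\varphi'(\xi_e)$ with $a(e)\le\xi_e\le a(e)+G$ for every edge $e$ of $T$. Then every minimum-weight change set of every site has the form required of a canonical labelling.*

*Proof.* The weights have three properties.

(a) They lie in $[W,\frac32W]$, because $1\le\xi_e\le K^{10}$.

(b) Every internal edge is heavier than every pendant edge by at least 1. Indeed, $\xi_e\le K^3+K$ on internal edges and $\xi_e\ge K^4-K$ on pendant edges. The difference in weight is thus at least $\log\frac{K^4-K}{K^3+K}\ge1$.

(c) We have $\sum_i|w(e_i)-w(e'_i)|<1$. Indeed, $\xi_{e_i}$ and $\xi_{e'_i}$ both lie within $D_i+K$ of $A_i$. Since $\varphi'$ is decreasing, the $i$th term is at most $|\psi'_i(D_i+K)|\le3K^{-3}$.

For a constant site, the empty set is the unique minimum. For an anchor site of $e$, every change set other than $\{e\}$ has at least two edges, and is heavier by (a).

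Consider a switch site, and put $\mu=\sum_i\min(w(e_i),w(e'_i))$. By (c), both canonical change sets have weight less than $\mu+1$. Every change set meets each of the edge-disjoint paths from $u_i$ to $u'_i$, since these leaves have different symbols. If it contains an internal edge, its weight is at least $\mu+1$. This follows from (b) if the edge lies on one of the paths, and from (a) and (b) otherwise. Hence a minimum-weight change set has no internal edge, and all internal vertices have the same symbol. $\square$

**Lemma 4.5 (Canonical Solutions).** *Every optimal labelling of $T$ is canonical. If $T$ is binary, then $T$ is also the unique optimal tree for Big AML.*

*Proof.* Consider an optimal labelling of any tree $T'$ on the same taxa. It has no changes in constant sites. Otherwise, removing all of them would increase no $h(e)$ and would reduce some $h(e)$ to a value below $K^{10}<m/2$, which strictly lowers the cost. Hence all $h(e)<K^{10}$.

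Fix a site $s$, and let $h_s(e)$ count the changes on $e$ in the other sites. The cost is
$$\sum_e\varphi(h_s(e))+w_s(C_s),\qquad\text{where}\quad w_s(e)=\varphi(h_s(e)+1)-\varphi(h_s(e)).$$
By optimality, $C_s$ has minimum weight under $w_s$. By (7), any one edge is lighter than any two. So if the split of an anchor site belongs to an edge of $T'$, its change set consists of that edge alone.

Suppose that $T'=T$. Then all anchor sites are canonical, and every switch site $s$ has $a(e)\le h_s(e)\le a(e)+G-1$. By the mean value theorem, Lemma 4.4 applies to $w_s$. Thus the switch sites are canonical too.

Now suppose that $T$ and $T'$ are distinct binary trees. Let $F$ be the set of edges of $T$ whose splits occur in $T'$. There are $j\ge1$ other edges in $T$, all internal. Each of their $jK^3$ anchor sites needs at least two changes on $T'$. By (7), the cost on $T'$ is at least
$$\sum_{e\in F}\varphi(a(e))+2jK^3W.$$
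Also by (7), a canonical labelling of $T$ costs at most
$$\sum_{e\in F}\varphi(a(e))+\tfrac32W\,(jK^3+Gn/2).$$
The second bound is smaller, because $Gn/2<K^3/3$. $\square$

Every canonical labelling is most parsimonious, since a switch site needs a change on each of $n/2$ edge-disjoint paths. It also has $h(e)>0$ on every edge.

### 4.4 The Quadratic Exponent is Optimal

**Theorem 4.6 (Reduction).** *Let $H$ be a graph on $N$ vertices, let $2\le k\le N$ be a power of two, and let $T$ be a tree with an even number $n\ge4k+10\log_2N+14$ of leaves. In time $(nN)^{O(1)}$ one can construct leaf sequences and an integer $\theta$ such that, for Small AML on $T$:*

- *if $H$ has a $k$-clique, then $\mathrm{OPT}\le\theta-3$;*
- *otherwise, $\mathrm{OPT}\ge\theta+3$.*

*If $T$ is binary, the same holds for Big AML.*

*Proof.* Take the sequences of Section 4.2 and repeat every site $10A$ times. By Lemma 4.5 and Corollary 4.3, the new optimum is within $10/K\le0.01$ of $10A\Phi_0+10\min Q$. By Lemma 4.1, $\min Q$ is 0 if there is a $k$-clique, and is at least 1 otherwise. Let $\theta$ be an integer within 1 of $10A\Phi_0+5$. Computing it requires only $O(n)$ logarithms to inverse-polynomial accuracy. $\square$

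Adding universal vertices rounds $k$ up to a power of two in any instance of Clique. Theorem 4.6 therefore shows that Small AML is NP-hard, even on stars or on binary trees. For the tight bound we use the standard grouping reduction from 3-Coloring to Clique (see Cygan *et al.* (2015), Chapter 14).

**Theorem 4.7 (Main Theorem).** *Assume ETH. There is a constant $\delta>0$ such that neither of the following problems can be solved to additive error 1 in time $O(2^{\delta n^2}m^{\delta n})$:*

1. *Big AML;*
2. *Small AML on any family of trees $T_n$, one for each even $n\ge4$, that is constructible in time polynomial in $n$.*

*This holds even when $m=2^{O(n)}$.*

*Proof.* Take an instance of 3-Coloring with $\nu\ge4$ vertices. Choose a power of two $k$ with $\sqrt\nu\le k<2\sqrt\nu$, and divide the vertices into $k$ groups of size at most $k$. Let $H$ have one vertex for each proper 3-coloring of each group. Join two colorings if they belong to different groups and their union is proper. Add isolated vertices so that $N=k3^k\le2^{3k}$. Then $H$ has a $k$-clique exactly when the original graph is 3-colorable.

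Apply Theorem 4.6 with $n=48k$. Use $T_n$ for Small AML, and any binary tree for Big AML. The construction takes time $2^{O(k)}$ and gives $m\le2^{Ck}$ for an absolute constant $C$. An algorithm as in the statement would decide 3-Coloring in time $2^{O(k)}+O(2^{C'\delta k^2})$, where $C'$ is also absolute. Since $k^2<4\nu$, this contradicts ETH when $4C'\delta<\delta_0$. $\square$

The enumeration in time $(nm)^{O(n)}$ is likewise optimal for shorter sequences, up to the constant in the exponent.

**Corollary 4.8.** *Assume ETH, and fix a rational $0<\beta\le1$. The problems of Theorem 4.7 cannot be solved in time $2^{o(n^{1+\beta})}$ on sequences of length $2^{O(n^\beta)}$, nor in time $n^{o(n)}$ on sequences of length $n^{O(1)}$.*

*Proof.* Use groups of size at most $b$, where $b=\lceil k^\beta\rceil$ or $b=\log_2k$, respectively. Take for $k$ the least power of two with $kb\ge\nu$. Then $n=48k$, $m=2^{O(b)}$ and $\nu=\Theta(nb)$. $\square$

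### 4.5 Local Maxima

A natural heuristic alternates between fitting the ancestors and fitting the edge lengths. Call a labelling *stable* if all $p(e)=h(e)/m$ lie in $(0,\frac12)$ and it is the unique most likely labelling for these probabilities. The heuristic stops at every stable labelling. Such a labelling remains the best one near $p$, so $p$ is a strict local maximum of $p\mapsto\max_{\hat\lambda}L(T,\hat\lambda,p)$. Distinct stable labellings give distinct maxima.

**Theorem 4.9.** *Every instance of Small AML has at most $2^{O(n^2)}$ stable labellings. Every tree with an even number $n\ge96$ of leaves has an instance with $m=2^{O(n)}$ and $2^{\Omega(n^2)}$ stable labellings.*

*Proof.* A stable labelling is the unique minimizer for an open set of weights, so it is determined by some region. This gives the upper bound.

For the lower bound, choose a power of two $k$ with $n/96<k\le n/48$. Apply Section 4.2 to the complete graph on $N=2^k$ vertices. It has at least $(2^k-k)^k\ge2^{k(k-1)}$ ordered cliques. We show that every zero $\varepsilon$ of $Q$ gives a stable labelling.

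The weights in (1) are $w(e)=\varphi'(h(e))$. By Lemma 4.4, every most likely labelling for these weights is canonical. It remains to compare the two choices in a switch site $g$. The weight of the choice $-1$ minus the weight of the choice $+1$ is
$$-\sum_i\sigma_{g,i}\,(w(e_i)-w(e'_i))=-\sum_i\sigma_{g,i}\,\psi'_i(D_i+x_i).$$
By Lemma 4.2 and (6), this is within $K^{-6}<1/A$ of $(2\langle\sigma_g,x\rangle-b_g)/A$. By (4), it is nonzero and has sign $\varepsilon_g$. Hence $\varepsilon_g$ is strictly the better choice. $\square$

## 5 Extending the Bounds to the Jukes-Cantor Model

With $c$ symbols, an edge mutates with probability $p(e)\in[0,\frac{c-1}c]$, and the new symbol is uniform among the other $c-1$. The edge cost $\varphi_c$ is again concave and nondecreasing. For $h\le m/2$ it equals $\varphi(h)+h\log(c-1)$.

**Theorem 5.1.** *Theorems 3.2, 4.6 and 4.7 and Corollary 4.8 hold in the Jukes-Cantor model for every fixed $c\ge2$.*

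*Proof.* The upper bound uses only concavity and the fact that the cost depends on the change sets alone. Its proof is unchanged.

For the lower bounds, use the same sequences, with two of the symbols named $\pm1$. Replacing every other symbol in a labelling by $-1$ increases no Hamming distance. It therefore suffices to consider labellings over $\{\pm1\}$.

In Section 4.3, the extra term adds $\log(c-1)$ to every increment and every weight. Thus (7) and property (a) hold with $W+\log(c-1)$ in place of $W$, and properties (b) and (c) are unaffected. Lemma 4.5 follows as before. All canonical labellings have the same total number of changes, so Corollary 4.3 holds after adding a constant to $\Phi_0$. $\square$

The manuscript of Elias and Tuller prints the running time for $c$ symbols as $O(n\cdot c^n)$. The enumeration it describes is doubly exponential, as it is for $c=2$. Under ETH, Theorem 5.1 excludes a singly exponential bound.

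## 6 Comparison with Maximum Likelihood

ML maximizes $\log\sum_{\hat\lambda}L(T,\hat\lambda,p)$ over $p$, and also over binary trees if no tree is given. Our reduction relies on a site switching abruptly between two histories. Summing over histories smooths these switches, which permits a faster algorithm.

We use the following result of Renegar (1992). Consider $s$ polynomial inequalities in $d$ real variables, of degree at most $\Delta\ge2$, with integer coefficients of at most $b$ bits. Their feasibility can be decided in time $(s\Delta)^{O(d)}b^{O(1)}$.

**Theorem 6.1.** *For every integer $B\ge0$, two-state ML, with or without a given tree, can be solved to additive error $2^{-B}$ in time $(n+B+\log m)^{O(n)}m^{O(1)}$. For $B=O(\log m)$ this is $2^{O(n\log n)}m^{O(1)}$.*

*Proof.* We can afford to try all trees, so fix one. Let $d=|E|$, $\eta=2^{-B}$ and $q_e=p(e)/(1-p(e))\in[0,1]$. The objective is
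$$\sum_s\log Z_s(q)-m\log Z_0(q),\qquad Z_s(q)=\sum_C\prod_{e\in C}q_e,\qquad Z_0(q)=\prod_e(1+q_e),$$
where $C$ ranges over the possible change sets of site $s$. All these polynomials are multilinear with nonnegative coefficients.

Let $\tau=\eta/(4md)$. Raising each $q_e$ to $\max(q_e,\tau)$ decreases no $Z_s$, and increases $m\log Z_0$ by at most $\eta/4$. We therefore search only $[\tau,1]^d$. Divide $[\tau,1]$ into $O(d\log(1/\tau))$ intervals whose endpoints have ratio at most $1+1/(4d)$. Their products form $(n+B+\log m)^{O(n)}$ boxes.

Consider a box with lowest corner $a$. Each of our polynomials $Z$ satisfies
$$1\le Z(q)/Z(a)\le(1+1/(4d))^d<3/2$$
on this box. Put $\kappa=B+\lceil\log_2m\rceil+4$. Approximate $\log Z(a)$ by a rational number to within $2^{-\kappa}$. Approximate $\log(Z(q)/Z(a))$ by the Taylor polynomial of degree $\kappa$ of $\log(1+u)$, with $u=Z(q)/Z(a)-1\in[0,\frac12]$. This yields a polynomial $P$ that is within $2m\cdot2\cdot2^{-\kappa}\le\eta/4$ of the objective throughout the box. It has degree at most $d\kappa$, at most $(\kappa+1)^d$ monomials, and rational coefficients of bit size polynomial in $n$, $m$ and $B$ over a common denominator.

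Binary search with Renegar's algorithm finds a rational $\theta$ with $\max P-\eta/8\le\theta\le\max P$ on the box. Now repeatedly halve a longest side, keeping a half that contains a point with $P\ge\theta$. The gradient of $P$ is bounded by $2^{\mathrm{poly}(n,m,B)}$. After polynomially many steps, any corner of the remaining box is therefore within $\eta/4$ of maximizing $P$.

Among the points found in all boxes, return the one with the largest polynomial value. We lose $\eta/4$ by restricting the domain, $\eta/4$ in maximizing $P$, and twice $\eta/4$ in passing between $P$ and the objective. The total loss is at most $\eta$.

Finally, $(n+\log m)^{O(n)}$ is $2^{O(n\log n)}$ if $\log m\le n^2$, and is $O(m)$ otherwise. $\square$

Under ETH, Theorems 4.7 and 6.1 separate the two criteria in the same model and at the same accuracy. Maximum parsimony can also be solved in time $2^{O(n\log n)}m$, by running the algorithm of Fitch (1971) on every tree. In the worst case, then, AML on a single given tree is harder than parsimony or approximate ML over all trees.

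## 7 Concluding Remarks and Future Research

Under ETH, the best possible dependence of an FPT algorithm for AML on the number of taxa is $2^{\Theta(n^2)}$, whether or not the tree is given. We have not optimized the constants, and it remains open what the constant in the exponent should be under a stronger hypothesis.

Our hard sequences are very long and are not sampled from the model. It would be interesting to know whether the number of stable labellings is much smaller for sampled or slightly perturbed data.

Theorem 6.1 concerns additive approximation, and its running time grows with the number of correct bits required. We do not know whether the quadratic exponent reappears for ML when the optimum must be compared exactly with a threshold.
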